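# DEGREE CONDITION AND INSTABILITY OF CONTINUOUS ITERATIVE ALGORITHMS FOR THE LINEAR COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the linear complementarity problem with a fixed $R_0$-matrix $M$ and a variable vector $q$ near the origin. We study all algorithms that iterate a bounded map, continuous in $q$ and in a state of arbitrary finite dimension, and that read their output continuously from the state. It is shown that some such algorithm converges for every $q$ and every initial state if and only if $M$ has degree $\pm1$, and that the convergence can then be made linear. It is also shown that, for an open set of entrywise positive matrices of each order $n\ge9$, every such algorithm can be kept from converging by errors that tend to zero, and none decreases a jointly continuous objective function in the way that symmetric matrix splitting does. These matrices come arbitrarily close to a symmetric positive semidefinite matrix. This answers in the negative, for this class of algorithms, a question of Luo and Tseng.

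**Key words.** linear complementarity, matrix splitting, linear convergence, objective function, degree, Hopf map

**AMS(MOS) subject classifications.** 90C33, 65K10, 55Q45

## 1. Introduction.

Let $M$ be an $n\times n$ matrix and let $q\in\Re^n$. The linear complementarity problem (LCP) is to

$$\text{find } x\ge0 \text{ with } Mx+q\ge0,\quad \langle x,Mx+q\rangle=0. \tag{1.1}$$

We write $X^*(q)$ for its solution set. Luo and Tseng [LuT92] proved that matrix splitting algorithms converge linearly when $M$ is symmetric and $f(x)=\frac12\langle x,Mx\rangle+\langle q,x\rangle$ is bounded below on the feasible set. Their proof follows the decrease of $f$. They closed by asking whether some other objective function could extend the analysis to nonsymmetric problems, or at least to a nonsymmetric LCP. We examine how far their conclusion and their method can be carried when the algorithm itself may be redesigned freely.

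We consider $R_0$-matrices, that is, those with $X^*(0)=\{0\}$. Let

$$N(y)=My^+-y^-.$$

The maps $y\mapsto y^+$ and $x\mapsto x-Mx-q$ are inverse bijections between $N^{-1}(-q)$ and $X^*(q)$. Thus $N$ vanishes only at the origin. Its Brouwer degree there is the degree of $M$, written $\deg M$ (see [HoS83], [CPS92]). A matrix with positive entries has degree 1, since the segment joining it to the identity consists of $R_0$-matrices.

By an *algorithm* we mean an open neighborhood $U$ of $0\in\Re^n$ and continuous maps

$$T:U\times\Re^k\to\Re^k,\qquad D:U\times\Re^k\to\Re^n,$$

with $T$ bounded and $k$ arbitrary. It generates states and outputs by

$$z^{r+1}=T(q,z^r)+h^r,\qquad x^r=D(q,z^r), \tag{1.2}$$

where the errors $h^r$ are zero unless stated otherwise. The state may hold multipliers, stepsizes, or past iterates. The maps may depend on $M$ in any way.

The algorithm is *weakly convergent* if $d(x^r,X^*(q))\to0$ for all $q\in U$ and all $z^0$. It is *stable* if, for all $q\in U$, all $z^0$, and all $h^r\to0$, there is a connected component $C$ of $X^*(q)$ with $d(x^r,C)\to0$.

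An *objective function* for the algorithm is a function $V(q,z)$, continuous in $z$, such that

$$V(q,T(q,z))\le V(q,z), \tag{1.3}$$

with equality only if $D(q,T(q,z))=D(q,z)\in X^*(q)$. We require in addition at least one of the following:

(V1) $V$ is jointly continuous.

(V2) For each $q$, the values of $V(q,\cdot)$ at the states where (1.3) is an equality form a set with empty interior.

Neither condition involves differentiability, and (V2) allows arbitrary dependence on $q$.

Symmetric matrix splitting fits this description. Let $M$ be symmetric with positive entries, and take a regular splitting whose first matrix is positive definite. One step is then continuous in $(q,x)$. The compact set $Z=\{x\ge0\mid\langle x,Mx\rangle\le1\}$ is mapped into itself for small $q$, because for $q=0$ the descent inequality [LuT92, (3.11)] gives $\langle x,Mx\rangle<1$ on its image. Put $D(q,z)=z^+/\max\{1,\langle z^+,Mz^+\rangle^{1/2}\}\in Z$, and let $T(q,z)$ be the splitting step from $D(q,z)$. Then $f\circ D$ is an objective function. It satisfies (V1) and, by [LuT92, Lemma 3.1], also (V2). Hence the algorithm is stable (see Lemma 4.1).

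We obtain two results.

(i) An $R_0$-matrix has a weakly convergent algorithm if and only if $\deg M=\pm1$. In that case it has a linearly convergent algorithm with $k=n+2$ (Theorem 3.2).

(ii) For each $n\ge9$, there is an open set of positive matrices for which no algorithm is stable and no algorithm has an objective function (Corollary 4.3 and Theorem 5.2). The closure of this set contains the matrix of all ones. A matrix with independent standard exponential entries belongs to it with probability tending to 1 as $n\to\infty$.

Thus linear convergence extends to every positive matrix, whereas stability and the objective function can be lost under an arbitrarily small departure from symmetry. The algorithm in (i) uses all the complementary cones, and no efficiency is claimed for it. Methods that are discontinuous or need a special initial state, such as Lemke's, lie outside both results.

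Earlier positive results restrict the matrix. Stationary points of suitable objective functions solve (1.1) when $M$ is row sufficient [CPV89] or a $P_0$-matrix [FaS97], and projection methods converge linearly when $M$ is positive semidefinite [SoT96].

The closest negative results concern games. Benaïm, Hofbauer, and Sorin [BHS12] and Milionis et al. [MPPS22] use a degenerate game whose equilibria form a circle. Soleymani et al. [SFJP26] extend such homological barriers to methods with memory whose target has a single memory state, and they note that other uses of memory may escape the barrier. Each nondegenerate game, taken by itself, has well-behaved dynamics [MPPS22]; see also the globally convergent updates of Wang [Wan26]. Biggar, Papadimitriou, and Piliouras [BPP26] exclude efficiently computable dynamics with efficiently computable Lyapunov functions unless PPAD equals CLS.

Result (ii) needs no complexity assumption and allows arbitrary memory. Since it holds on an open set, it covers matrices for which every $X^*(q)$ is finite. Its essential hypothesis is the continuity of the algorithm in $q$. In this respect it resembles McMullen's theorem on rational root-finding iterations [McM87].

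In §2 we recall a generalized degree and apply it to the periodic states of an algorithm. We prove (i) in §3 and (ii) in §§4 and 5. Some open questions are listed in §6.

Norms are Euclidean, $d$ denotes distance, and $e$ is a vector of ones. The vectors $y^+=\max\{y,0\}$, $y^-=\max\{-y,0\}$, and $|y|^s$ are formed componentwise. We write $T_q^m$ for the $m$th iterate of $T(q,\cdot)$. Linear convergence is meant in the root sense.

## 2. A generalized degree.

Let $\Omega\subset\Re^a$ be bounded and open, and let $\phi:\bar\Omega\to\Re^b$ be continuous and nonzero on $\partial\Omega$. In the target, collapse to a point the complement of a small open ball about $0$, and send everything outside $\Omega$ to that point. This gives a map $S^a\to S^b$, whose homotopy class we denote by $[\phi,\Omega]\in\pi_a(S^b)$. For $a=b$ it is the Brouwer degree.

If $0$ is an isolated zero of a map $H$, we write $[H]$ for its class on a small ball about $0$. The following properties are standard consequences of the definition (see [GMV86]).

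LEMMA 2.1.

(a) *The class is zero if $\phi$ has no zeros. It is unchanged by homotopies without zeros on $\partial\Omega$, and by passing to an open subset of $\Omega$ that contains all the zeros.*

(b) *The class of $(u,w)\mapsto(u,\phi(w))$, with $u$ in a ball about $0$, is an iterated suspension of $[\phi,\Omega]$.*

(c) *If $H$ is continuous on a convex neighborhood of $0$ containing $\phi(\bar\Omega)$ and vanishes exactly at $0$, then $[H\circ\phi,\Omega]=[H]\circ[\phi,\Omega]$.*

A class is *stably nonzero* if it and all its suspensions are nonzero. Invertible linear changes of coordinates do not affect this property. The Hopf map $(\zeta_1,\zeta_2)\mapsto(2\zeta_1\bar\zeta_2,|\zeta_1|^2-|\zeta_2|^2)$, from $\mathbb C^2$ to $\mathbb C\times\Re$, has a stably nonzero class (see [Hat02, Chap. 4]).

Given an algorithm, fix open balls $\mathcal U$ and $\mathcal Z$ centered at the origin, with $\bar{\mathcal U}\subset U$ and with the closure of the range of $T$ contained in $\mathcal Z$. Put

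$$Y(q,z)=D(q,z)-MD(q,z)-q,\qquad R_m(q,z)=z-T_q^m(z).$$

If the algorithm is weakly convergent, the output at a periodic state is a solution. Hence

$$R_m(q,z)=0\ \Longrightarrow\ z\in\mathcal Z,\quad D(q,z)\in X^*(q),\quad N(Y(q,z))=-q. \tag{2.1}$$

LEMMA 2.2. *Suppose that the $R_0$-matrix $M$ has a weakly convergent algorithm. Then $\deg M=\pm1$. Moreover, $(Y-\bar y,R_m)$ has degree $\pm1$ on $\mathcal U\times\mathcal Z$ for every $m\ge1$ and every $\bar y$ with $-N(\bar y)\in\mathcal U$.*

*Proof.* By (2.1), the linear homotopy from $(N\circ Y,R_m)$ to $(-q,R_m)$ vanishes only where $q=0$ and $z\in\mathcal Z$. The same holds for the linear homotopy from $(-q,R_m)$ to $(-q,z)$. Thus $(N\circ Y,R_m)$ has degree $\pm1$. By Lemma 2.1(c), this degree is the product of $\deg M$ and the degree of $(Y,R_m)$, so both factors are $\pm1$.

Finally, for $s\in[0,1]$, a zero of $(Y-s\bar y,R_m)$ has $q=-sN(\bar y)\in\mathcal U$ and $z\in\mathcal Z$. Hence the degree does not depend on $s$. □

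## 3. Linear convergence for matrices of degree ±1.

We now prove the converse of Lemma 2.2. We start from a flow whose equilibria are the solutions, and use its motion to drive an oscillator at resonance. The excited oscillator sweeps past one stopping place for each complementary cone.

Let $S$ be the unit sphere in $\Re^n$. The following lemma is a version of a device of Wilson [Wil66].

LEMMA 3.1. *Let $g:S\times\Re^n\to\Re^n$ be Lipschitz and let $\Theta=\{g\ne0\}$. There exist pairwise disjoint compact sets $\Delta_\alpha\subset\Theta$, forming a locally finite family in $\Theta$, and vectors $\xi_\alpha$ such that:*

(a) *on $\Delta_\alpha$, the function $\langle\xi_\alpha,y\rangle$ is constant and $\langle\xi_\alpha,g\rangle<0$;*

(b) *every forward trajectory of $\dot q=0$, $\dot y=-g(q,y)$ in $\Theta$ meets some $\Delta_\alpha$.*

*Proof.* Cover $\Theta$ by compact sets $\Theta_j$ lying in open sets $O_j\subset\Theta$, $j=1,2,\dots$, such that the $O_j$ are locally finite and $\langle\xi^j,g\rangle<0$ on $O_j$ for some vector $\xi^j$. We treat the $\Theta_j$ in turn, adding finitely many sets for each.

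Let $\Delta$ be the union of the sets chosen before stage $j$. By (a), a trajectory meets $\Delta$ only at isolated times. So each point of $\Theta_j$ has an arc of its forward trajectory in $O_j\setminus\Delta$. Over the same time interval, the arcs issuing from a small compact neighborhood of that point also lie in $O_j\setminus\Delta$. On all of them, $\langle\xi^j,y\rangle$ passes through a common open interval of levels.

Cover $\Theta_j$ by finitely many such neighborhoods and choose distinct levels from their intervals. For each neighborhood, add the set of points on its arcs at the chosen level. These sets are compact, mutually disjoint, and contained in $O_j\setminus\Delta$. Every trajectory from $\Theta_j$ meets one of them. □

THEOREM 3.2. *For an $R_0$-matrix $M$, the following are equivalent.*

(a) $\deg M=\pm1$.

(b) *$M$ has a weakly convergent algorithm.*

(c) *For every bounded open neighborhood $U$ of $0$, there is an algorithm with $k=n+2$ such that, for all $q\in U$ and all $z^0$, the states converge linearly and the outputs converge linearly to an element of $X^*(q)$.*

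*Proof.* Clearly (c) implies (b), and (b) implies (a) by Lemma 2.2. Assume (a). We first treat $q\in S$.

Choose a diagonal sign matrix $J$ for which $JN$ has degree 1. Choose $\kappa$ with $\|N(y)\|\ge2$ for $\|y\|\ge\kappa$. Set

$$g(q,y)=J\big(N(y)+\min\{1,\kappa+1-\|y\|\}\,q\big)\qquad\text{for }\|y\|\le\kappa+1,$$

and $g(q,y)=y$ for $\|y\|\ge\kappa+2$. By Hopf's degree theorem, $g$ extends over the remaining shell without zeros, and the extension can be taken Lipschitz. Then $g(q,y)=0$ exactly when $N(y)=-q$.

Apply Lemma 3.1. Choose Lipschitz functions $\beta_\alpha:\Theta\to[0,1]$, equal to 1 near $\Delta_\alpha$, whose supports are compact, pairwise disjoint, and locally finite, with $\langle\xi_\alpha,g\rangle<0$ on the support of $\beta_\alpha$. By compactness, there is a $\delta_\alpha>0$ such that each trajectory from $\Delta_\alpha$ stays in $\{\beta_\alpha=1\}$ until $\langle\xi_\alpha,y\rangle$ has increased by $\delta_\alpha$.

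Choose $\epsilon_\alpha\in(0,1/10]$ and then $\lambda_\alpha>0$ so that $\lambda_\alpha\delta_\alpha\epsilon_\alpha\ge4$ and so that, on the support of $\beta_\alpha$,

$$\epsilon_\alpha\le\|g\|,\qquad\lambda_\alpha\langle\xi_\alpha,-g\rangle\ge1.$$

With $i=\sqrt{-1}$, define on $\Theta$

$$\sigma=1-\sum_\alpha\beta_\alpha+\sum_\alpha\frac{\beta_\alpha}{\lambda_\alpha\langle\xi_\alpha,-g\rangle},\qquad p=\sum_\alpha\beta_\alpha\epsilon_\alpha\exp(i\lambda_\alpha\langle\xi_\alpha,y\rangle).$$

Off $\Theta$, put $\sigma=1$ and $p=0$. Then $0<\sigma\le1$ and $|p|\le\min\{1/10,\|g\|\}$. On the compact convex set

$$Z=\{(y,w)\in\Re^n\times\mathbb C\mid\|y\|\le\kappa+2,\ |w|\le3\},$$

consider the system

$$\dot y=-\sigma g,\qquad\dot w=iw+\min\{1,3-|w|\}\,p. \tag{3.1}$$

Its right-hand side is continuous. The first equation is locally Lipschitz on $\Theta$, and $\|\dot y\|\le\|g\|$ prevents a trajectory from entering or leaving the zero set of $g$. The second equation is Lipschitz in $w$. So solutions are unique, and hence depend continuously on $q$ and on the initial point. They remain in $Z$. Denote the resulting semiflow by $\varphi_q(t,z)$.

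Next we define the stopping places. Since $\deg M\ne0$, the map $N$ is onto. The orthants on which $N$ is singular have null images. Therefore $\Re^n$ is covered by finitely many closed cones $Q_j$, each carrying a linear map $x_j$ with $x_j(q)\in X^*(q)$ for $q\in Q_j$. Choose distinct angles $\theta_j\in(0,\pi)$ and define disjoint compact subsets of $S\times Z$ by

$$\Lambda_0=\{g=0,\ w\in[-3,0]\},\qquad\Lambda_j=\{q\in Q_j,\ w\in[1,3]\exp(i\theta_j)\}.$$

Let $\Lambda$ be their union. Let $D_1$ be a Lipschitz map on $S\times Z$ that equals $y^+$ on $\Lambda_0$ and $x_j(q)$ on $\Lambda_j$. Its values on $\Lambda$ solve (1.1).

We claim that every trajectory of (3.1) meets $\Lambda$. If $g=0$ initially, then $y$ is constant and $\dot w=iw$, so the trajectory meets $\Lambda_0$.

Otherwise, by Lemma 3.1, it meets some $\Delta_\alpha$. While it then remains in $\{\beta_\alpha=1\}$, the phase $\theta=\lambda_\alpha\langle\xi_\alpha,y\rangle$ satisfies $\dot\theta=1$. This lasts for a time of at least $\lambda_\alpha\delta_\alpha\ge4/\epsilon_\alpha$. If $|w|<2$ throughout that time, then

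$$\frac{d}{dt}\big(w\exp(-i\theta)\big)=\epsilon_\alpha,$$

so $w\exp(-i\theta)$ changes by at least 4, which is impossible. Thus $|w|\ge2$ at some moment. During the next 8 units of time, $|w|\ge1$ and the argument of $w$ increases at a rate of at least $9/10$. So $w$ makes a full turn, and the trajectory meets each $\Lambda_j$ with $q\in Q_j$. The claim follows.

Let $L>0$ bound the speed in (3.1), and put

$$T_1(q,z)=\varphi_q\big(d((q,z),\Lambda)/L,\ z\big).$$

Fix $q$ and $z^0$. Let $z^*$ be the first point at which the trajectory of $z^0$ meets $\Lambda$, and let $\tau_r$ be the time from $z^r$ to $z^*$. Since $d((q,z^r),\Lambda)\le L\tau_r$, the iterates never pass $z^*$, and

$$\tau_{r+1}=\tau_r-d((q,z^r),\Lambda)/L. \tag{3.2}$$

They therefore converge along this arc to a point of $\Lambda$, which must be $z^*=(y^*,w^*)$.

If $z^0=z^*$, the iterates are constant. Otherwise either $(q,z^*)\in\Lambda_j$ for some $j\ge1$ and $|w^*|\ge1$, or $g=p=0$ along the trajectory and $w^*\neq0$. In both cases $w$ crosses the line $\Re w^*$ transversally at $z^*$. Near $(q,z^*)$, the distance to $\Lambda$ is at least the distance from $w$ to this line. Hence $d((q,z^r),\Lambda)\ge c\tau_r$ for some $c>0$ and all large $r$. By (3.2), $\tau_r$ tends to zero geometrically. Since $\|z^r-z^*\|\le L\tau_r$ and $D_1$ is Lipschitz, the states and outputs converge linearly.

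Finally, let $\Pi$ be the projection onto $Z$. For $q\ne0$ set

$$(T,D)(q,z)=\|q\|\,(T_1,D_1)\big(q/\|q\|,\ \Pi(z/\|q\|)\big),$$

and set $(T,D)(0,z)=0$. Because $T_1$ and $D_1$ are bounded, these maps are continuous, and they are bounded for $q\in U$. Since $X^*(tq)=tX^*(q)$ for $t>0$, this proves (c). □

The degree condition is stronger than solvability, even for symmetric matrices.

*Example* 3.1. Let $n=3$ and $M=2ee^T-3I$. All principal minors are nonzero, so $M$ is an $R_0$-matrix. For $q=e$, the solutions are $0$ and the three unit vectors. They are strictly complementary, and the corresponding Jacobians of $N$ have determinants $1,-1,-1,-1$. Hence $\deg M=-2$, and (1.1) is solvable for every $q$. Yet no algorithm is weakly convergent. Here $f$ is unbounded below, so the convergence theorem of [LuT92] does not apply.

## 4. Instability at an essential point.

We first relate objective functions to convergence. The argument is that of Zangwill [Zan69] and Conley [Con78].

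LEMMA 4.1. *An algorithm with an objective function is weakly convergent. If (V2) holds, it is stable.*

*Proof.* Fix $q$ and suppress it from the notation. Suppose that $h^r\to0$ and that $V(z^r)$ converges. If $\hat z$ is a cluster point of the bounded sequence $\{z^r\}$, so is $T(\hat z)$. Hence $V(T(\hat z))=V(\hat z)$, and $D(T(\hat z))=D(\hat z)\in X^*(q)$. It follows that all cluster points of $\{x^r\}$ are solutions and that $x^{r+1}-x^r\to0$. These cluster points thus form a connected set, which lies in one component of $X^*(q)$.

When $h^r=0$, the sequence $V(z^r)$ converges by monotonicity. This proves the first assertion.

Now assume (V2), and suppose that $V(z^r)$ does not converge. Choose $c$ strictly between its lower and upper limits, such that (1.3) is strict wherever $V=c$. On the intersection of $\{V\le c\}$ with a closed ball containing all the $z^r$, the maximum of $V\circ T$ is less than $c$. So, for large $r$, $V(z^r)\le c$ implies $V(z^{r+1})\le c$. This contradicts the choice of $c$. □

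We call $\bar y\in\Re^n$ an *essential point* of $M$ if there is a linear surjection $P:\Re^n\to\Re^{n-1}$ such that

$$H(y)=P\big(N(\bar y+y)-N(\bar y)\big) \tag{4.1}$$

has an isolated zero at $0$ and $[H]$ is stably nonzero. The isolation condition says that the solution $\bar y^+$ disappears, leaving no solution nearby, when $q$ moves from $-N(\bar y)$ in either direction along the kernel of $P$.

The next theorem shows that an essential point forces a cycle of fixed amplitude under arbitrarily small changes in $q$.

THEOREM 4.2. *Let $M$ be an $R_0$-matrix with an essential point, and consider any weakly convergent algorithm. There exist $\bar q\in U$, $\bar x\in X^*(\bar q)$, and $\rho>0$ with the following properties. No other element of $X^*(\bar q)$ lies within $2\rho$ of $\bar x$. For every $\epsilon>0$, there are $q',q''\in U$ within $\epsilon$ of $\bar q$, an integer $m\ge1$, and states $z^0,\dots,z^{2m}=z^0$ such that*

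$$z^{j+1}=T(q',z^j)\quad(0\le j<m),\qquad z^{j+1}=T(q'',z^j)\quad(m\le j<2m), \tag{4.2}$$

*and, for some $j$,*

$$\|D(\bar q,z^j)-\bar x\|\le\rho\le\|D(\bar q,z^{j+1})-\bar x\|. \tag{4.3}$$

*Proof.* Let $\bar y$, $P$, and $H$ be as in (4.1). Positive multiples of $\bar y$ are also essential, so we may assume that $\bar q=-N(\bar y)\in\mathcal U$. Put $\bar x=\bar y^+$.

Let $G$ be a right inverse of $P$ and let $v$ span the kernel of $P$. We use the coordinates

$$q(u,t)=\bar q-Gu+tv,\qquad u\in\Re^{n-1},\ t\in\Re.$$

Choose a closed ball $\mathcal B$ about $0$ in which $H$ has no other zero. Choose $\rho,\eta_0>0$ such that, whenever $\|x-\bar x\|\le2\rho$ and $\|u\|,|t|\le\eta_0$, the vector $q=q(u,t)$ lies in $\mathcal U$ and $x-Mx-q-\bar y\in\mathcal B$. For such $x$ and $q$,

$$x\in X^*(q)\ \Longrightarrow\ H(x-Mx-q-\bar y)=P(\bar q-q)=u. \tag{4.4}$$

In particular,

$$x\in X^*(q(0,t)),\quad\|x-\bar x\|\le2\rho,\quad|t|\le\eta_0\ \Longrightarrow\ x=\bar x,\quad t=0. \tag{4.5}$$

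This gives the first property. Define

$$W=\{z\in\mathcal Z\mid\|D(\bar q,z)-\bar x\|<\rho\}.$$

Given $\epsilon$, choose $\eta\in(0,\eta_0]$ with $\eta\|v\|<\epsilon$, so small that $\|D(q(u,t),z)-\bar x\|\le2\rho$ on the closure of

$$\Omega=\{\|u\|<\eta\}\times(-\eta,\eta)\times W.$$

First we claim that, for every $m\ge1$,

$$\big[(t,z)\mapsto R_{2m}(q(0,t),z),\ (-\eta,\eta)\times W\big]\ne0. \tag{4.6}$$

By (2.1), every zero of $(Y-\bar y,R_{2m})$ has $q=\bar q$ and $D=\bar x$, and so lies in $\Omega$. By Lemma 2.2, this map has degree $\pm1$ on $\Omega$. Lemma 2.1(b) and (c) then show that

$$\big(H(Y-\bar y),\ R_{2m}\big)$$

has a nonzero class on $\Omega$, namely, a suspension of $[H]$ up to sign.

By (4.4), its first component equals $u$ wherever $R_{2m}=0$. Deform the map linearly to $(u,R_{2m})$, and then through the maps $(u,R_{2m}(q(su,t),z))$ as $s$ decreases from 1 to 0. Every zero in $\bar\Omega$ during these homotopies has $u=0$ and $R_{2m}(q(0,t),z)=0$. By (2.1) and (4.5), it also has $t=0$ and $z\in W$, so it is not on $\partial\Omega$. The class of the final map is a suspension of the class in (4.6). This proves the claim.

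Next we choose $m$. For $t=\pm\eta$, no infinite orbit of $T_{q(0,t)}$ stays in $\bar W$. Indeed, its outputs would cluster at a solution within $2\rho$ of $\bar x$, contrary to (4.5). By compactness, there is an $m$ such that neither of these two maps has an orbit segment of $m$ steps in $\bar W$.

For $(a,b)\in[-\eta,\eta]^2$ and $z\in\bar W$, let

$$\Psi(a,b,z)=z-T^m_{q(0,b)}\big(T^m_{q(0,a)}(z)\big).$$

Each zero of $\Psi$ yields a cycle (4.2) starting at $z^0=z$, with $q'=q(0,a)$ and $q''=q(0,b)$.

Suppose that all these cycles lie entirely in $W$. Then $\Psi$ has no zero with $z\in\partial W$. By the choice of $m$, it also has no zero with $(a,b)$ on the boundary of the square. The map in (4.6) is the restriction of $\Psi$ to the diagonal $a=b$. Deform the diagonal within the square, keeping its endpoints fixed, to a path along two sides. This is a homotopy without zeros on the boundary of $(-\eta,\eta)\times W$, and it ends at a map without any zeros. That contradicts (4.6).

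Hence some cycle starts in $\bar W$ and contains a state outside $W$. Take the least $j\ge0$ with $z^{j+1}\notin W$. Since all states of the cycle lie in $\mathcal Z$, (4.3) holds. □

The idea of comparing two nearby dynamics by composing them was suggested by the theorem of Laudenbach and Douady [Lau76] that cohomologous nonsingular closed 1-forms are homotopic through nonsingular forms. No gradient structure is needed here.

COROLLARY 4.3. *If an $R_0$-matrix has an essential point, then no algorithm for it is stable and no algorithm for it has an objective function.*

*Proof.* Either property implies weak convergence, the second by Lemma 4.1. So Theorem 4.2 supplies cycles for a sequence $\epsilon\to0$. Passing to a subsequence, we may assume that their initial states converge and that the states $z^j$ in (4.3) converge to some $\hat z$.

Run through these cycles one after another, replacing the final state of each by the initial state of the next. By uniform continuity of $T$ on $\bar{\mathcal U}\times\bar{\mathcal Z}$, the resulting sequence satisfies (1.2) with $q=\bar q$ and $h^r\to0$.

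Infinitely many of its outputs are at distance at least $\rho$ from $\bar x$. Infinitely many are within $\rho$ of $\bar x$, and hence at distance at least $\rho$ from all other solutions. Since $\{\bar x\}$ is a component of $X^*(\bar q)$, the algorithm is not stable. By Lemma 4.1, this also excludes an objective function satisfying (V2).

Suppose that $V$ satisfies (V1). Passing to the limit in (4.3) gives

$$\|D(\bar q,\hat z)-\bar x\|\le\rho\le\|D(\bar q,T(\bar q,\hat z))-\bar x\|.$$

Since $\bar x$ is the only solution within $\rho$ of $\bar x$, (1.3) is strict at $(\bar q,\hat z)$.

Now sum the decreases of $V(q',\cdot)$ over the first half of a cycle and those of $V(q'',\cdot)$ over the second half. Every term is nonnegative, and the term belonging to (4.3) has a positive limit. But the sum equals

$$V(q',z^0)-V(q'',z^0)+V(q'',z^m)-V(q',z^m),$$

which tends to zero by uniform continuity. This is a contradiction. □

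## 5. Positive matrices with essential points.

We construct an essential point from a piecewise linear form of the Hopf map. For $w=(a,b,c)\in\Re^3\times\Re^3\times\Re^2$, define matrices $E$ and $F$ by

$$Ew=(a_1+a_2+a_3,\ \ b_1+b_2+b_3,\ \ a_1+b_1-c_1,\ \ a_2+b_2-c_2),$$

$$Fw=(a_1-a_3-b_1+b_3,\ \ a_2-a_3-b_2+b_3,\ \ c_1+c_2-a_1-a_2).$$

Their common kernel is given by $a=b\in\Re(1,-1,0)$ and $c=2(a_1,a_2)$. So their seven rows are linearly independent.

LEMMA 5.1. *The map $\psi(w)=(Ew,F|w|)$ from $\Re^8$ to $\Re^7$ vanishes only at $0$, and $[\psi]$ is stably nonzero.*

*Proof.* We first show that $(Ew,F|w|^s)$ vanishes only at $0$ for each $s\in[1,2]$. At a zero, the three numbers $|a_j|^s-|b_j|^s$ are equal. Suppose that their common value is $\mu^s$ with $\mu>0$. The largest of the $|a_j|$ and the largest of the $|b_j|$ then occur at the same index, say 3. Since both triples sum to zero, $|a_3|=|a_1|+|a_2|$ and $|b_3|=|b_1|+|b_2|$. Minkowski's inequality gives

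$$|a_3|=\big((|b_1|+|b_2|)^s+\mu^s\big)^{1/s}<\big((|b_1|+|b_2|)^s+(2\mu)^s\big)^{1/s}\le|a_1|+|a_2|,$$

a contradiction. Exchanging $a$ and $b$ excludes a negative common value.

Thus $|a_j|=|b_j|$ for all $j$, and the zero sums force $a=\pm b$. The last component of $F|w|^s$ is then

$$(2^s-1)(|a_1|^s+|a_2|^s)\ \text{ if }a=b,\qquad-(|a_1|^s+|a_2|^s)\ \text{ if }a=-b. \tag{5.1}$$

It vanishes only if $w=0$.

We may therefore replace $\psi$ by $(Ew,F|w|^2)$. In the second component, move $w$ linearly to its projection on $\ker E$. This creates no zeros. Hence, in suitable linear coordinates, $[\psi]$ is a suspension of the class of $F|w|^2$ on $\ker E$.

Parametrize $\ker E$ by $(\alpha,\beta)\in\mathbb C^2$, with

$$a_j=\operatorname{Re}(\omega^j\alpha),\qquad b_j=\operatorname{Re}(\omega^j\beta),\qquad\omega=\exp(2\pi i/3).$$

The first two components of $F|w|^2$ are $\frac12\operatorname{Re}\big((\omega^{2j}-1)(\alpha^2-\beta^2)\big)$ for $j=1,2$. Together they are an invertible real-linear image of $\alpha^2-\beta^2$. Where they vanish, (5.1) shows that the third component has the sign of $\operatorname{Re}(\alpha\bar\beta)$. So we may deform the third component linearly to $4\operatorname{Re}(\alpha\bar\beta)$.

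With $\zeta_1=\alpha+\beta$ and $\zeta_2=\bar\alpha-\bar\beta$, we have

$$\big(\alpha^2-\beta^2,\ 4\operatorname{Re}(\alpha\bar\beta)\big)=\big(\zeta_1\bar\zeta_2,\ |\zeta_1|^2-|\zeta_2|^2\big).$$

This is the Hopf map up to scaling. □

*Example* 5.1. Let

$$K=\begin{pmatrix}
2&5&2&4&-2&-2&-3&-3\\
5&2&2&-2&4&-2&-3&-3\\
-4&-4&-1&-2&-2&4&6&6\\
3&3&0&3&0&0&-3&-3\\
3&3&0&0&3&0&-3&-3\\
-6&-6&0&0&0&3&6&6\\
2&8&2&4&-2&-2&-3&-6\\
8&2&2&-2&4&-2&-6&-3
\end{pmatrix},\qquad M_\epsilon=ee^T+\epsilon\begin{pmatrix}0&0\\0&K\end{pmatrix}.$$

For $0<\epsilon<1/6$, the $9\times9$ matrix $M_\epsilon$ has positive entries. Direct multiplication gives

$$EK=3E,\qquad FK=-3F. \tag{5.2}$$

We claim that $\bar y=(1,0,\dots,0)$ is an essential point of $M_\epsilon$. For $y=(s,w)\in\Re\times\Re^8$ with $|s|<1$, put

$$\tilde s=s+\langle e,w^+\rangle,\qquad\tilde w=3\epsilon w^+-w^-.$$

Then $N(\bar y+y)-N(\bar y)=(\tilde s,\ \tilde se+\epsilon Kw^+-w^-)$. Take the surjection

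$$P(p_0,p)=\big(p_0,\ E(p-p_0e),\ -F(p-p_0e)\big).$$

By (5.2), the map (4.1) is $H(y)=(\tilde s,\psi(\tilde w))$. The substitution $(s,w)\mapsto(\tilde s,\tilde w)$ is a homeomorphism of $\Re^9$ fixing $0$, so it has degree $\pm1$. The claim follows from Lemmas 2.1 and 5.1.

THEOREM 5.2. *For $n\ge9$, the $n\times n$ matrices with positive entries and an essential point form an open set whose closure contains $ee^T$. A matrix with independent standard exponential entries lies in this set with probability tending to 1 as $n\to\infty$. Every matrix in this set has a linearly convergent algorithm, but has no stable algorithm and no algorithm with an objective function.*

*Proof.* Fix $\bar y$ and $P$. On a ball about $0$ that depends only on $\bar y$, the map (4.1) is positively homogeneous, and it varies continuously with $M$. Its nonvanishing on a fixed small sphere, and its class, therefore persist under small changes of $M$. This proves openness.

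Next suppose that a principal submatrix of $M$, say a leading one, has an essential point $\bar y'$ with associated maps $P'$ and $H'$. Take $\bar y=(\bar y',-e)$ and $P=P'\times I$. With $M_{21}$ the lower left block of $M$, we have near $0$

$$H(y',y'')=\Big(H'(y'),\ y''+M_{21}\big((\bar y'+y')^+-(\bar y')^+\big)\Big).$$

Scaling $M_{21}$ to zero creates no zeros, so $[H]$ is a suspension of $[H']$. Thus $M$ has an essential point.

Bordering $M_\epsilon$ with ones now gives matrices in the set that tend to $ee^T$ as $\epsilon\to0$. For the random matrix, $\lfloor n/9\rfloor$ disjoint diagonal blocks of order 9 are independent. By openness and Example 5.1, each has an essential point with a fixed positive probability. This proves the second assertion.

The last assertion follows from Theorem 3.2 and Corollary 4.3, since positive matrices are $R_0$-matrices of degree 1. □

## 6. Concluding remarks.

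For $R_0$-matrices, the degree alone decides whether a bounded continuous algorithm can converge from every initial state. Stability, and the existence of an objective function, meet a second obstruction that the degree does not detect. It is present arbitrarily close to the symmetric positive semidefinite matrix $ee^T$, to which the analysis of [LuT92] applies.

Several questions remain. We have not characterized the matrices that admit a stable algorithm. In particular, we do not know whether degree $\pm1$ and the absence of essential points suffice, or whether the order 9 can be lowered.

The errors in Corollary 4.3 tend to zero, but they need not obey a bound proportional to the step length, as those in [LuT92, (3.8)] do. It would be interesting to know whether Theorem 3.2 survives such errors. One may also ask whether the algorithm in that theorem can be chosen piecewise affine, as matrix splitting is.
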